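# One Coin Toss per Doubling of Time: Randomness and Regret in Restless Bandits with Stationary Rewards

Claude

*Autonomous unpublished manuscript*

*Abstract*—The restless multi-armed bandit problem is studied when the rewards are only known to be stationary and to obey a law of large numbers, with deviation probability $O(m^{-p})$ over $m$ consecutive slots. Among policies that toss at most $\theta\log_2 t$ coins by time $t$, where $0\le\theta\le1$, the optimal weak regret is shown to have exponent $\max\{1-p,(1-\theta)/(p+2)\}$. In particular, for stationary pairwise independent rewards the best deterministic regret is $t^{1/3}$ up to logarithmic factors, and one coin toss per doubling of time is necessary and sufficient for polylogarithmic regret. For every $q$, each deterministic policy with logarithmic regret on independent rewards has almost linear regret on some stationary $q$-wise independent instance. The optimal policy uses a fixed sensing pattern of about $D$ slots, which improves the error probability of $D$ consecutive sensings by a factor of about $D$.

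## I. INTRODUCTION

A secondary user in a cognitive radio network has to learn from its own sensings which frequency band gives the highest mean data rate. The primary traffic goes on whether or not it is observed, so this is a restless multi-armed bandit problem.

Oksanen, Koivunen and Poor [1] proposed a deterministic index policy for stationary bands. It returns to an apparently inferior band at geometrically spaced instants, and so senses that band about $\ln t$ times by time $t$. Their analysis treats independent and identically distributed (i.i.d.) rewards and finite-state Markov rewards. The intuition behind the policy, however, asks only that sample means settle down. This raises the question of what stationarity and a law of large numbers are worth on their own, and whether a deterministic policy can make full use of them.

This paper answers the question up to logarithmic factors. Suppose that the average of $m$ consecutive rewards deviates from its mean by a fixed amount with probability $O(m^{-p})$. Suppose also that the policy may toss $\theta\log_2t$ coins by time $t$, where $0\le\theta\le1$. Then the optimal regret exponent is

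$$\beta(p,\theta)=\max\Big\{1-p,\ \frac{1-\theta}{p+2}\Big\}.\tag{1}$$

Thus no polynomial rate in the law of large numbers allows a deterministic policy to guarantee logarithmic regret. No finite order of independence allows it either. On the other hand, the usual balance between exploration and estimation error, which gives the exponent $1/(p+1)$, is not optimal. For $p\ge1$, stationarity lowers it to $1/(p+2)$ without any randomization.

Section II reviews earlier work, Section III states the model, and Section IV describes the policy. Section V proves the upper and lower bounds. Section VI gives examples and Section VII concludes.

## II. RELATED WORK

For i.i.d. rewards, logarithmic regret is optimal [2] and is attained by deterministic index policies [2], [3]. Restless Markov rewards are treated in [4]–[6] and mixing rewards in [7], [8]. Those models restrict the dependence between distant parts of the reward sequence. The model used here restricts only averages over intervals.

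The closest deterministic bound is the calculation in [9], made there for heavy-tailed independent rewards. It turns a deviation probability $m^{-p}$ into regret $t^{1/(p+1)}$. Randomized policies handle arbitrary reward sequences [10], with polylogarithmic regret when the sequences have a gap [11]. The case $\theta=1$ of (1) is in that spirit, and what is new there is the number of coins.

Ergodic theory has long shown that averages along geometrically or almost geometrically spaced times can diverge [12]–[14]. Those results concern the convergence of one estimator along a fixed schedule. The lower bound below is quantitative and covers all adaptive policies and estimators.

Several tools are borrowed. Replacing an average by a sparse random one with nearly the same Fourier transform is Bourgain's method [15]. The second property in Lemma 1 is the standard existence of averaging samplers [16], and the randomness needed for sampling was studied in [17]. The policy discards bands by successive elimination [18]. The order of magnitude in Lemma 5 is known [19], and a short proof is included. The new ingredients are the sensing pattern analyzed in Lemmas 2 and 3 and the stationary processes that show it to be optimal.

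## III. PROBLEM FORMULATION

### A. System Model

There are $N\ge2$ bands, and one is sensed in each slot $t=1,2,\dots$. The rewards of band $n$ form a strictly stationary process $x_n(t)\in[0,1]$, $t\in\mathbb Z$, with unknown mean $\mu_n$. Sensing does not affect the rewards. The bands may depend on each other.

For a process $x$ with mean $\mu$ let

$$\rho(m,\delta)=\mathrm P\Big\{\Big|\frac1m\sum_{t=1}^m x(t)-\mu\Big|>\delta\Big\}.$$

For $p>0$, the process belongs to $\mathcal C_p$ if $\rho(m,\delta)=O(m^{-p})$ for every $\delta>0$. An instance belongs to $\mathcal C_p$ if all its bands do. The policy knows neither the implied constants nor the gaps between the means.

By Chebyshev's inequality, $\mathcal C_1$ contains every process with summable autocovariance. A process is *$q$-wise independent* if its values in any $q$ distinct slots are independent. For $q\ge2$, the moment of order $2\lfloor q/2\rfloor$ shows that such a process belongs to $\mathcal C_{\lfloor q/2\rfloor}$.

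### B. Objective

Let $\mu^*=\max_n\mu_n$ and $\Delta_n=\mu^*-\mu_n$, and let $T_n(t)$ count the sensings of band $n$ up to time $t$. As in [1], the expected weak regret is

$$R(t)=\sum_{n=1}^N\Delta_n\,\mathrm E[T_n(t)].\tag{2}$$

A policy may read a sequence of fair bits that is independent of the rewards. It has *coin rate* $\theta$ if its decisions up to time $t$ depend only on its observations and the first $\lfloor\theta\log_2t\rfloor$ bits. Coin rate $0$ means that the policy is deterministic.

The *optimal exponent* for a class of policies and a class of instances is

$$\inf_{\text{policy}}\ \sup_{\text{instance}}\ \limsup_{t\to\infty}\frac{\ln(1+R(t))}{\ln t}.$$

The instance is fixed before $t$ grows. The notation $\tilde O$ hides instance-dependent constants and powers of $\ln t$, or powers of $j$ when $t$ is of order $2^j$.

### C. Scope of the Model

If the best band is unique, the upper bound below also bounds the expected reward lost against that band. The lower bound is for the regret (2).

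In the hard instances all bands but one have constant rates. A band that supplies independent noise could serve a deterministic policy as a source of coins, so the lower bound is a worst-case statement over the class.

## IV. THE PROPOSED POLICY

The policy has parameters $\theta\in[0,1]$ and $\alpha\in[0,1)$. Epoch $j$ consists of the slots $2^j<t\le2^{j+1}$. Within this epoch put

$$\lambda=200j^2,\qquad \Omega=2^{\lfloor\theta j\rfloor},\qquad L_0=\lceil\alpha j\rceil,$$

and let $H=2^h$ be the largest power of two with $2HNj\le2^j$. The first $\lfloor\theta j\rfloor$ bits define a uniform *seed* $\omega\in\{1,\dots,\Omega\}$. The same bits are reused in later epochs.

### A. Weight Vectors

A *weight vector* is a probability distribution on finitely many positive integers. Let $u_m$ be the uniform one on $\{1,\dots,m\}$. For a finitely supported real sequence $\sigma$ write

$$\sigma x(t)=\sum_s\sigma(s)x(t+s),\qquad \|\sigma\|=\sup_{\phi\in\mathbb R}\Big|\sum_s\sigma(s)e^{2\pi\mathrm i s\phi}\Big|.$$

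Composition of these operators corresponds to convolution, so they commute.

A *$(d,\Omega)$-thinning* of a weight vector $\nu$ with $U$ atoms is a list of weight vectors $\nu^1,\dots,\nu^\Omega$, each supported on at most $\lambda d$ atoms of $\nu$, such that:

- (T1) $\|\nu^\omega-\nu\|^2\le1/d$ for every $\omega$.
- (T2) For every sequence $x$ with values in $[0,1]$, at most $2U/d$ seeds satisfy $|(\nu^\omega-\nu)x(0)|>j^{-1/2}$.

Lemma 1 shows that the thinnings used below exist. They are fixed in advance and cost no coins.

For $0\le i\le k\le h$, let $a_i$ be a $(2^i,1)$-thinning of $u_H$. Let $b_{k,i}$ be a $(2^{k-i},1)$-thinning of $u_{2^k}$, with the choice $b_{k,0}=u_{2^k}$. Define

$$\nu_{k,i}=a_i*b_{k,i}.$$

This vector has at most $\lambda^22^k$ atoms, all in $[1,2H]$. It consists of about $2^i$ clusters with about $2^{k-i}$ slots each.

A *probe of level $L$*, where $0\le L\le h$, uses two groups of weight vectors:

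- the vectors $\nu_{L,i}$ for $0\le i\le L$;
- the members $\nu_{k,i}^\omega$ of $(2^L,\Omega)$-thinnings of $\nu_{k,i}$, for $L<k\le h$ and $0\le i\le k$.

To probe band $n$ in the frame $t_0<t\le t_0+2H$, the policy senses the band in the slots needed to compute $\nu x_n(t_0)$ for each of these vectors $\nu$. The resulting numbers are the *readings*. A probe takes at most $(h+1)^2\lambda^22^L=\tilde O(2^L)$ slots.

### B. The Policy

Epoch $j$ is divided in advance into rounds $L=L_0,\dots,h$ and one final round. Each round contains one frame of $2H$ slots for each band. These frames fit in the epoch because $h+2\le j$.

1. Start the epoch with all bands active.
2. In round $L$, probe every active band at level $L$ in its frame. Call its smallest and largest readings its *lower bound* and *upper bound*. Then deactivate every band whose upper bound is below the largest lower bound among the active bands.
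3. In the final round, sense every active band in the first $H$ slots of its frame. The active band with the largest average becomes the *incumbent* for the next epoch.
4. In all other slots, sense the current incumbent.

Ties go to the smallest index. The procedure starts at an epoch from which on $0\le L_0\le h$ always holds. Band 1 is sensed until then and is the first incumbent. The policy has coin rate $\theta$.

## V. REGRET ANALYSIS

**Theorem 1.** *For every $p>0$ and every instance in $\mathcal C_p$, the proposed policy has*

$$R(t)=\tilde O\big(t^{\alpha}+t^{1-\theta-\alpha(p+1)}+t^{1-p}\big).$$

For the converse, let $\mathcal I_0$ be the instance in which band 1 always pays $1/4$ and all other bands always pay $0$. Let $R_0(t)$ be the regret of a given policy on $\mathcal I_0$. Let $R_x(t)$ be its regret when band 2 is replaced by a process $x$.

**Theorem 2.** *For every $p>0$ there are constants $c,C>0$ with the following properties.*

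*(a) For every policy of coin rate $\theta$ there is a stationary binary process $x\in\mathcal C_p$, with mean at least $1/2$, such that*

$$R_x(t)\ge\frac{c\,t^{1-\theta}}{j^{C}\,(1+R_0(t))^{p+1}}\tag{3}$$

*whenever $t=2^j$, $j\ge1$, and $R_0(t)\le t/8$. If $p$ is an integer, $x$ can be taken $(2p+1)$-wise independent.*

*(b) For every policy, however randomized, there is a stationary binary process $x\in\mathcal C_p$ with $R_x(t)\ge c\,j^{-2}t^{1-p}$ at all such $t$.*

**Corollary.** *For $0\le\theta\le1$, the optimal exponent of policies of coin rate $\theta$ is $\beta(p,\theta)$ on $\mathcal C_p$. On stationary $q$-wise independent bands, $q\ge2$, it is $(1-\theta)/(\lfloor q/2\rfloor+2)$. Unrestricted randomization gives the same exponents as $\theta=1$.*

*Proof:* For the upper bounds take $\alpha=(1-\theta)/(p+2)$ in Theorem 1. By (3), at every $t=2^j$ the quantity $1+\max\{R_0(t),R_x(t)\}$ is at least $t^{(1-\theta)/(p+2)}$ up to logarithmic factors. One of the two instances attains the maximum infinitely often. Part (b) gives the exponent $1-p$ in the same way. For $q$-wise independence take $p=\lfloor q/2\rfloor$, and note that constant rewards are independent. ∎

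### A. Intuitive Sketch

Suppose that a deterministic policy senses a band $D$ times by time $t$ as long as it finds the band occupied. The primary user can transmit in exactly this pattern of slots. Stationarity forces it to start the pattern at all times with the same probability $\eta$. This occupies a fraction $\eta D$ of the slots, which the class $\mathcal C_p$ tolerates when $\eta D\approx D^{-p}$. The policy therefore pays either $D$ or $tD^{-(p+1)}$, and the balance is at $D=t^{1/(p+2)}$.

A block of $D$ consecutive sensings does worse than this, because one outage misleads it for about $D$ different starting times. The vectors $\nu_{k,i}$, with $D=2^k$, remove this waste. To mislead all of them for about $2^i$ neighboring starting times, the band needs about $2^i$ separate outages in prescribed positions, and that is $2^i$ times less likely.

### B. Accuracy of a Probe

**Lemma 1.** *If $1\le d,\Omega\le2^j$, every weight vector $\nu$ on $[1,2^j]$ has a $(d,\Omega)$-thinning.*

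*Proof:* Let each $\nu^\omega$ be the empirical distribution of $\lambda d$ draws from $\nu$, with all draws independent.

At a fixed frequency, apply Hoeffding's inequality to the real and imaginary parts. The Fourier transform of $\nu^\omega-\nu$ exceeds $1/(2\sqrt d)$ in modulus with probability at most $4e^{-\lambda/16}$. Its derivative is bounded by $4\pi2^j$, so it suffices to check $13\cdot4^j$ equally spaced frequencies. Hence (T1) fails with probability at most $52\cdot8^je^{-\lambda/16}<1/2$.

Let $K=\lceil U/d\rceil$. Fix $K$ seeds and a binary function $x$ on the atoms. The average of $(\nu^\omega-\nu)x(0)$ over these seeds exceeds $j^{-1/2}$ in modulus with probability at most $2e^{-400Kdj}$. There are at most $2^U\Omega^K\le2^{2Kdj}$ such choices, so with probability greater than $1/2$ this happens for none of them. By convexity it then happens for no $[0,1]$-valued $x$. Thus fewer than $K$ seeds err in each direction, which gives (T2). ∎

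We use two standard consequences of Parseval's identity:

$$\sum_t(\sigma y(t))^2\le\|\sigma\|^2\sum_ty(t)^2,\qquad \mathrm E[(\sigma y(0))^2]\le\|\sigma\|^2\,\mathrm E[y(0)^2].\tag{4}$$

The first holds for square-summable sequences. The second holds for bounded stationary processes, and follows by applying the first to a long stretch of the process.

The next lemma is the main estimate. It assumes nothing beyond stationarity.

**Lemma 2.** *Let $x$ be a stationary $[0,1]$-valued process with mean $\mu$. Let $0<\delta\le1$ and $D=2^k\le H$, and write $\rho(m)=\rho(m,\delta)$. Then for each $i\le k$,*

$$\mathrm P\{|\nu_{k,i}x(0)-\mu|>6\delta\}\le\delta^{-2}\big(\rho(D)+D^{-1}+\rho(H)\big).\tag{5}$$

*Moreover,*

$$\mathrm P\Big\{\min_{0\le i\le k}|\nu_{k,i}x(0)-\mu|>7\delta\Big\}\le8\delta^{-5}\Big((k+1)\frac{\rho(D)}{D}+\rho(H)\Big).\tag{6}$$

*Proof:* Write $b_i=b_{k,i}$ and $v=u_Dx-\mu$. Split $v=v'+v''$, where $v'=v\,\mathbf 1\{|v|\le\delta\}$. Then $|(a_i-u_H)v'|\le2\delta$ and $\mathrm E[v''(0)^2]\le\rho(D)$. By (T1), (4) and Chebyshev's inequality,

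$$\mathrm P\{|(a_i-u_H)v(0)|>3\delta\}\le\delta^{-2}2^{-i}\rho(D).\tag{7}$$

Also $|u_Hx-\mu|\le\delta+\mathbf 1\{|u_Hx-\mu|>\delta\}$. Markov's inequality therefore gives, for any weight vector $b$,

$$\mathrm P\{|b\,u_Hx(0)-\mu|>2\delta\}\le\rho(H)/\delta.\tag{8}$$

Now use the identity

$$\nu_{k,i}x-\mu=(a_i-u_H)v+(a_i-u_H)(b_i-u_D)x+(b_iu_Hx-\mu).$$

By (4), the middle term has second moment at most $2^{-i}2^{i-k}=1/D$. Together with (7) and (8), this proves (5).

For (6), put $y_i=a_ix$ and $\mathcal G_i=\{|u_Dy_i(0)-\mu|>5\delta\}$. Since $u_Dy_i-\mu=(a_i-u_H)v+(u_Du_Hx-\mu)$, inequalities (7) and (8) give

$$\mathrm P(\mathcal G_i)\le\delta^{-2}\big(2^{-i}\rho(D)+\rho(H)\big).\tag{9}$$

Let $K=\lceil\delta D\rceil\le D$. Let $V$ count the shifts $s\in\{0,\dots,K-1\}$ for which $|b_iy_i(s)-\mu|>7\delta$ for all $i$. By stationarity, the probability in (6) equals $\mathrm E[V]/K$.

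Suppose that $\mathcal G_i$ does not occur. The average $u_Dy_i(s)$ changes by at most $1/D$ when $s$ increases by one, so it stays within $6\delta$ of $\mu$ for $0\le s<K$. Each shift counted by $V$ then satisfies

$$|(b_i-u_D)y_i(s)|>\delta.$$

For $i=0$ this is impossible, so $V=0$. For general $i$, these quantities involve only $y_i(1),\dots,y_i(2D)$. Setting $y_i$ to zero elsewhere and using the first inequality in (4) gives

$$V\delta^2\le2^{i-k}\cdot2D=2^{i+1}.$$

Consequently, if $V>0$ there is a largest $i$ for which $\mathcal G_i$ occurs. If $i<k$, the last bound applied to $i+1$ gives $V\le2^{i+2}\delta^{-2}$. If $i=k$, the same is true because $V\le D$. Hence, by (9),

$$\mathrm E[V]\le\sum_{i=0}^k2^{i+2}\delta^{-2}\,\mathrm P(\mathcal G_i)\le4\delta^{-4}\big((k+1)\rho(D)+2D\rho(H)\big).$$

Dividing by $K\ge\delta D$ proves (6). ∎

**Lemma 3.** *Let $x\in\mathcal C_p$, $0<\delta\le1$ and $j\ge\delta^{-2}$. Call a reading wrong if it differs from $\mu$ by more than $8\delta$. For a probe of level $L$ in a fixed frame, uniformly in $L$,*

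$$\mathrm P\{\text{some reading is wrong}\}=\tilde O\big(2^{-Lp}+2^{-L}\big),\tag{10}$$

$$\mathrm P\{\text{all readings are wrong}\}=\tilde O\big(\Omega^{-1}2^{-L(p+1)}+2^{-jp}\big).\tag{11}$$

*Proof:* By stationarity take $t_0=0$. For each value of the seed, (T1) and (4) show that thinning changes a reading by more than $\delta$ with probability at most $\delta^{-2}2^{-L}$. Combining this with (5) for the $O(j^2)$ readings gives (10).

Let $\mathcal M_k$ be the event in (6). It does not depend on the seed, and

$$\mathrm P(\mathcal M_k)=O\big(j2^{-k(p+1)}+H^{-p}\big).$$

If all readings are wrong, then $\mathcal M_L$ occurs, because the vectors $\nu_{L,i}$ are not thinned. Condition on the reward process, and let $k\in[L,h]$ be the largest index for which $\mathcal M_k$ occurs.

If $k<h$, some $\nu_{k+1,i}x(0)$ is within $7\delta$ of $\mu$. The corresponding reading can be wrong only if thinning changes it by more than $\delta\ge j^{-1/2}$. By (T2), this holds for at most $4\lambda^22^{k-L}$ seeds. The probability in (11) is therefore at most

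$$\mathrm P(\mathcal M_h)+\sum_{k=L}^{h-1}\mathrm P(\mathcal M_k)\min\Big\{1,\frac{4\lambda^22^{k-L}}{\Omega}\Big\}=\tilde O\Big(H^{-p}+\frac{2^{-L}}{\Omega}\sum_{k\ge L}2^{-kp}\Big).$$

Since $H>2^j/(4Nj)$, this proves (11). ∎

### C. Proof of Theorem 1

If all bands are optimal there is nothing to prove. Otherwise let $\Delta$ be the smallest positive gap and put $\delta=\Delta/17$. Finitely many initial epochs may be ignored.

The frames are fixed in advance. We can thus define the readings and final averages of all bands as random variables, whether or not the policy observes them.

Let $\mathcal E_j$ be the event that, in epoch $j$, some band has only wrong readings in some round, or has a final average more than $\delta$ from its mean. By (11) and the definition of $\mathcal C_p$,

$$\mathrm P(\mathcal E_j)=\tilde O\big(2^{-j(\theta+\alpha(p+1))}+2^{-jp}\big).$$

Outside $\mathcal E_j$, every upper bound of band $n$ is at least $\mu_n-8\delta$, and every lower bound is at most $\mu_n+8\delta$. The active band with the largest lower bound always stays active. If it is suboptimal, its lower bound is less than $\mu^*-8\delta$, so no optimal band is deactivated in that round. Hence an optimal band remains active throughout, and the next incumbent is optimal.

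Let $\mathcal F_{j,L}$ be the event that some band has a wrong reading in round $L$. Outside $\mathcal E_j\cup\mathcal F_{j,L}$, no suboptimal band is active after round $L$. The round after round $L$, which may be the final one, uses $\tilde O(2^L)$ slots for exploration. The expected number of suboptimal sensings in epoch $j$ is therefore at most

$$2^j\big(\mathrm P(\mathcal E_{j-1})+\mathrm P(\mathcal E_j)\big)+\tilde O(2^{L_0})+\sum_{L=L_0}^h\tilde O(2^L)\,\mathrm P(\mathcal F_{j,L}).$$

By (10), the last sum is $\tilde O(1+2^{j(1-p)})$. The whole expression is

$$\tilde O\big(2^{j\alpha}+2^{j(1-\theta-\alpha(p+1))}+2^{j(1-p)}\big).$$

Summing over $j\le\log_2t$ completes the proof. ∎

### D. Rewards with a Polynomial Deviation Rate

The lower bound needs a band with high mean that is, with sufficient probability, occupied in a prescribed set of slots.

**Lemma 4.** *Let $S_1,S_2,\dots$ be finite nonempty sets of integers. Put $D_j=|S_j|$ and $\eta_j=D_j^{-(p+1)}/(4j^2)$. Mark each pair $(j,y)$, $y\in\mathbb Z$, independently with probability $\eta_j$. Let $x(t)=0$ if $t\in y+S_j$ for some marked pair, and $x(t)=1$ otherwise. Then $x$ is stationary, has mean at least $1/2$, and belongs to $\mathcal C_p$.*

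*Proof:* The construction is shift invariant, and $\mathrm P\{x(t)=0\}\le\sum_j\eta_jD_j<1/2$.

Fix $0<\delta\le1$, and put $p'=\min\{p,1\}$ and $\zeta=\delta p'/(3p)$. Given $m$, let $x'\ge x$ be the process built only from the sets with $D_j\le\zeta m$. Then $\mathrm E[x'(t)-x(t)]\le(\zeta m)^{-p}$. For large $m$, the means of $x$ and $x'$ thus differ by at most $\delta/3$. By Markov's inequality, their averages over $[1,m]$ differ by more than $\delta/3$ with probability $O(m^{-p})$.

It remains to treat $W=\sum_{t=1}^mx'(t)$. Changing the mark of $(j,y)$ changes $W$ by at most

$$c_{j,y}=|(y+S_j)\cap[1,m]|\le D_j,\qquad\text{and}\qquad\sum_yc_{j,y}=mD_j.$$

Reveal the marks one at a time. The resulting martingale converges to $W$ and has increments bounded by $B=\zeta m$. Its conditional variances sum to at most

$$\sum_{j:\,D_j\le\zeta m}\ \sum_y\eta_jc_{j,y}^2\le m\sum_{j:\,D_j\le\zeta m}\frac{D_j^{1-p}}{4j^2}\le m^{2-p'}=:v.$$

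Freedman's inequality [20] states that a martingale with increments bounded by $B$ and total conditional variance at most $v$ ever rises by $z$ with probability at most $(ev/(Bz))^{z/B}$. For $z=\delta m/3$ we have $z/B=p/p'$, so

$$\mathrm P\{|W-\mathrm EW|>\delta m/3\}\le2\Big(\frac{3e\,m^{-p'}}{\zeta\delta}\Big)^{p/p'}=O(m^{-p}).\qquad∎$$

### E. Rewards with Limited Independence

In this subsection $p\ge1$ is an integer and $q=2p+1$. Constants $c_q>0$ depend only on $q$. We use the fact that binary variables are $q$-wise independent with mean $\mu$ if any $r\le q$ of them all equal one with probability $\mu^r$.

**Lemma 5.** *Let $S$ have $D\ge1$ elements, and let $1/\epsilon\ge2$ be an integer. There is a random subset $Z\subseteq S$ whose membership indicators are $q$-wise independent with mean $\epsilon$, and for which $\mathrm P\{Z=S\}\ge c_q\epsilon^qD^{-p}$.*

*Proof:* Put $g=4q\lceil\sqrt D\rceil$ and $Q=g^2/\epsilon$. Let $\pi$ be the binomial distribution with parameters $Q$ and $\epsilon$. Its mode is $g^2$, and Chebyshev's inequality gives $\pi(g^2)\ge3/(16g)$. For $0\le s<qg$,

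$$\frac{\pi(g^2+s+1)}{\pi(g^2+s)}\ge\frac{g^2-s}{g^2+s+1}\ge1-\frac{2q}g.$$

Hence $\pi\ge c_1/g$ on the interval $J=[g^2,g^2+qg)$, where $c_1=\frac3{16}e^{-4q^2}$.

For each $0\le r<g$, take the nodes $k_{r,0}=0$ and $k_{r,i}=g^2+(i-1)g+r$ for $1\le i\le q$. All of them are less than $Q$. For polynomials $f$ of degree at most $q$, Lagrange interpolation gives

$$f(Q)=\sum_{i=0}^q\gamma_{r,i}f(k_{r,i}),\qquad\gamma_{r,i}=\prod_{l\ne i}\frac{Q-k_{r,l}}{k_{r,i}-k_{r,l}}.$$

Since $q$ is odd, $\gamma_{r,0}<0$. For $i\ge1$,

$$|\gamma_{r,i}|\le(Q/g^2)(Q/g)^{q-1}=\epsilon^{-q}g^{q-1}.$$

Write $e_k$ for the unit mass at $k$. The signed measure

$$\sigma=e_Q-\frac1g\sum_{r,i}\gamma_{r,i}\,e_{k_{r,i}}$$

annihilates all polynomials of degree at most $q$. It is nonnegative outside $J$. Each point of $J$ is a node exactly once, so $|\sigma|\le\epsilon^{-q}g^{q-2}$ on $J$.

Put $a=c_1\epsilon^qg^{-2p}$. Then $\pi+a\sigma$ is a probability distribution with the same first $q$ moments as $\pi$ and with mass at least $a$ at $Q$.

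Draw a size from this distribution, and then a uniform subset of that size from a set of $Q$ elements containing $S$. The probability that $r\le q$ given elements are all chosen depends only on the first $r$ moments of the size, so it equals $\epsilon^r$. Let $Z$ be the intersection of this subset with $S$. ∎

**Lemma 6.** *Let $S_j\subseteq[1,2^j]$, $j\ge1$, be nonempty sets with $D_j=|S_j|$. There is a stationary $q$-wise independent binary process $x$ with mean at least $1/2$ such that, for all $j$,*

$$\mathrm P\{x=0\text{ on }S_j\}\ge c_q\,j^{-3q}D_j^{-(p+1)}.$$

*Proof:* We build independent binary processes $w_j$ and set $x=\prod_jw_j$. Fix $j$, and put $M=j+2$ and $\epsilon=1/(4j^2M)$.

Mark each integer $y$ independently with probability $1/D_j$. Attach to each $y$ an independent copy $Z_y\subseteq S_j$ of the set in Lemma 5. The *load* $\kappa(t)$ is the number of marked $y$ with $t\in y+S_j$. Define $w_j$ with a further independent trial in every slot:

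- If $\kappa(t)\le M$, then $w_j(t)=1$ exactly when $t\notin y+Z_y$ for every marked $y$ and a trial with success probability $(1-\epsilon)^{M-\kappa(t)}$ succeeds.
- If $\kappa(t)>M$, then $w_j(t)=1$ exactly when a trial with success probability $(1-\epsilon)^M$ succeeds.

This process is stationary. Condition on the marks, and let $A$ be a set of at most $q$ slots. Let $A'$ consist of those slots of $A$ whose load is at most $M$. By Lemma 5, the sets $y+Z_y$ with $y$ marked all miss $A'$ with probability

$$\prod_{y\text{ marked}}(1-\epsilon)^{|A'\cap(y+S_j)|}=\prod_{t\in A'}(1-\epsilon)^{\kappa(t)}.$$

Including the trials, $w_j=1$ on $A$ with conditional probability $(1-\epsilon)^{M|A|}$. This value does not depend on the marks. Thus $w_j$ is $q$-wise independent with mean at least $1-1/(4j^2)$. It follows that $x$ is stationary and $q$-wise independent, with mean at least $1/2$.

Finally, $x$ vanishes on $S_j$ if $0$ is marked, $Z_0=S_j$, and all slots of $S_j$ have load at most $M$. Given that $0$ is marked, a fixed slot of $S_j$ has larger load with probability at most

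$$\binom{D_j-1}{M}D_j^{-M}\le\frac1{M!}\le2^{-j-1}.$$

As $D_j\le2^j$, the three conditions hold together with probability at least $D_j^{-1}\cdot c_q\epsilon^qD_j^{-p}\cdot\frac12$. Since $\epsilon\ge1/(12j^3)$, the lemma follows. ∎

### F. Proof of Theorem 2

(a) Let $t=2^j$. On $\mathcal I_0$ we have $\mathrm E[T_2(t)]\le4R_0(t)$. So for some value of the first $\lfloor\theta j\rfloor$ bits, the policy senses band 2 at most $4R_0(t)$ times up to time $t$. Let $S_j$ consist of those slots together with slot 1. Then $D_j\le4(1+R_0(t))$.

Apply Lemma 4 to these sets, or Lemma 6 if $p$ is an integer. In either case we obtain one process $x\in\mathcal C_p$ such that, for every $j$,

$$\mathrm P\{x=0\text{ on }S_j\}\ge c\,j^{-C}D_j^{-(p+1)}.$$

In the case of Lemma 4, this is because it suffices that $(j,0)$ is marked.

Independently of $x$, the bits take the chosen value with probability at least $t^{-\theta}$. When both events occur, induction on time shows that the policy makes the same observations and decisions up to time $t$ as on $\mathcal I_0$. If $R_0(t)\le t/8$, it then senses bands other than band 2 at least $t/2$ times. Each of those bands now has gap at least $1/4$. This proves (3).

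(b) Apply Lemma 4 with $S_j=\{1,\dots,2^{j+1}\}$, and let $t=2^j$. The process vanishes on $[1,t]$ if some $(j,y)$ with $-t<y\le0$ is marked. This has probability at least $t\eta_j/2\ge c\,j^{-2}t^{-p}$.

On this event the policy behaves up to time $t$ as on $\mathcal I_0$, whatever its randomization. If $R_0(t)\le t/8$, the conditional expected number of suboptimal sensings is at least $t/2$. ∎

## VI. EXAMPLES

### A. Deterministic Index Policies

The index of [1] is $\bar x_n(t)+\sqrt{\ln(t/\tau_n(t))}$, where $\bar x_n(t)$ is the sample mean and $\tau_n(t)$ is the last sensing time. Fix any deterministic rule for ties. On $\mathcal I_0$, a band that pays zero is chosen after initialization only if $\ln(t/\tau_n(t))\ge1/16$. Hence $R_0(t)=O(\ln t)$.

By Theorem 2 and the monotonicity of the regret, for every $q$ there is a stationary $q$-wise independent instance on which this policy has

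$$R(t)\ge t/(\ln t)^{C}$$

for some $C$ and all large $t$. The same holds for UCB1 [3] and for every other deterministic policy with polylogarithmic regret on constant rewards. This conclusion concerns a wider class of rewards than the i.i.d. and Markov models of [1].

More generally, let $p\ge1$ and $0<\alpha\le(1-\theta)/(p+2)$. The proposed policy has regret $\tilde O(t^\alpha)$ on i.i.d. rewards, which belong to every class $\mathcal C_{p'}$. It has regret $\tilde O(t^{1-\theta-\alpha(p+1)})$ on $\mathcal C_p$. By (3), neither exponent can be lowered without raising the other.

### B. The Value of Stationarity

Suppose that the rewards of each band are identically distributed and $q$-wise independent, but need not be stationary. Put $p=\lfloor q/2\rfloor\ge1$. The optimal deterministic exponent is then $1/(p+1)$.

For the upper bound, sense each band $\lceil2^{j/(p+1)}\rceil$ times in epoch $j$ and use the best one in the next epoch. It is suboptimal with probability $O(2^{-jp/(p+1)})$.

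For the lower bound, take $\epsilon=1/(4j^2)$. Within $S_j$, let $w_j$ vanish exactly on one copy of the set in Lemma 5. Outside $S_j$, let it vanish independently with probability $\epsilon$. With $x=\prod_jw_j$, the proof of Theorem 2 gives (3) with $p$ in place of $p+1$.

The optimal exponents are therefore as follows.

| Order of independence | Deterministic, stationarity not assumed | Deterministic, stationary | Coin rate $\theta$, stationary |
|---|---|---|---|
| 2 or 3 | $1/2$ | $1/3$ | $(1-\theta)/3$ |
| 4 or 5 | $1/3$ | $1/4$ | $(1-\theta)/4$ |
| $2p$ or $2p+1$ | $1/(p+1)$ | $1/(p+2)$ | $(1-\theta)/(p+2)$ |

For a deterministic policy, stationarity is worth exactly two further orders of independence.

## VII. CONCLUSIONS

The optimal weak regret exponent for stationary restless bands has been determined as a function of the rate in the law of large numbers and of the number of coins available. A deterministic policy gains a polynomial factor from stationarity by sensing in clusters at many scales, but it cannot guarantee logarithmic regret. For $p\ge1$, the exponent falls linearly with the coin rate and reaches zero at one toss per doubling of time. The exact logarithmic factors remain open, and those of the proposed policy have not been optimized.

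## REFERENCES

[1] J. Oksanen, V. Koivunen and H. V. Poor, "A sensing policy based on confidence bounds and a restless multi-armed bandit model," arXiv preprint, Nov. 2012.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[3] P. Auer, N. Cesa-Bianchi and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, 2002.

[4] C. Tekin and M. Liu, "Online learning of rested and restless bandits," arXiv:1102.3508.

[5] H. Liu, K. Liu and Q. Zhao, "Learning in a changing world: Restless multi-armed bandit with unknown dynamics," arXiv:1011.4969.

[6] J. Oksanen and V. Koivunen, "An order optimal policy for exploiting idle spectrum in cognitive radio networks," arXiv:1709.00237.

[7] S. Grünewälder and A. Khaleghi, "Approximations of the restless bandit problem," arXiv:1702.06972.

[8] O. Zadorozhnyi, G. Blanchard and A. Carpentier, "Restless dependent bandits with fading memory," arXiv:1906.10454.

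[9] S. Vakili, K. Liu and Q. Zhao, "Deterministic sequencing of exploration and exploitation for multi-armed bandit problems," arXiv:1106.6104.

[10] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[11] Y. Seldin and A. Slivkins, "One practical algorithm for both stochastic and adversarial bandits," in *Proc. ICML*, 2014.

[12] A. Bellow, "On 'bad universal' sequences in ergodic theory II," *Lecture Notes in Math.*, vol. 1033, 1983.

[13] R. L. Jones, M. Lacey and M. Wierdl, "Integer sequences with big gaps and the pointwise ergodic theorem," *Ergodic Theory Dynam. Systems*, vol. 19, 1999.

[14] S. Mondal, M. Roy and M. Wierdl, "Sublacunary sequences that are strong sweeping out," *New York J. Math.*, vol. 29, 2023.

[15] J. Bourgain, "On the maximal ergodic theorem for certain subsets of the integers," *Israel J. Math.*, vol. 61, 1988.

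[16] D. Zuckerman, "Randomness-optimal oblivious sampling," *Random Structures Algorithms*, vol. 11, 1997.

[17] R. Canetti, G. Even and O. Goldreich, "Lower bounds for sampling algorithms for estimating the average," *Inform. Process. Lett.*, vol. 53, 1995.

[18] E. Even-Dar, S. Mannor and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[19] R. Peled, A. Yadin and A. Yehudayoff, "The maximal probability that $k$-wise independent bits are all 1," *Random Structures Algorithms*, vol. 38, 2011.

[20] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.
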